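# Deeper Stepsize Planning Can Diverge: Exact Fitted Q-Iteration on Meta-MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The step size of a policy gradient method can be treated as the action of a meta-MDP whose reward is the improvement in return. Sabbioni, Corda and Restelli run $N$ iterations of Fitted Q-Iteration on this process, without discounting, and then act greedily at every update. We ask whether a larger $N$ helps once all estimation errors are removed, and show that it can destroy convergence. For every $N\ge2$ there is a smooth, strongly concave task and an open set of initial policies from which the return tends to $-\infty$, however ties are broken. With $N=1$ the same task is solved at a linear rate. For quadratic returns we find the exact condition under which all greedy runs converge, and the exact rate of every tie-breaking rule of fixed rank. None of these rules has a better worst-case rate than one-step line search. Finally, every meta-discount factor below one restores convergence. With the factor $1-1/N$, the greedy meta-policy solves quadratic tasks of condition number $\kappa$ in $\widetilde O(\kappa/N+\sqrt\kappa)$ updates.

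## 1 Introduction

Policy gradient methods improve a parametric policy by moving it repeatedly along an ascent direction, such as the natural gradient [10]. Their success depends heavily on the length of each move, and a length that suits one task may fail on another. Sabbioni, Corda and Restelli [13] therefore learn the step size by Reinforcement Learning. They define a *meta-MDP*, in which an action is a step size and the reward is the resulting change in return, and solve it with Fitted Q-Iteration (FQI, [7]).

After one iteration, FQI yields a bandit agent, which maximizes the immediate improvement. After $N$ iterations it looks $N$ updates ahead. In [13] the meta-discount factor is $1$ in all experiments, and a single iterate $Q_N$ selects every step of a learning run. Performance is observed to deteriorate when $N$ becomes large, and this is attributed to accumulated regression errors. We examine the error-free case: *if $Q_N$ is computed exactly, is its greedy meta-policy at least as good as the bandit?*

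The answer is negative. The agent executes only the first step of its plan and then plans again, so it can postpone a corrective step forever. We first describe this mechanism (Section 4). We then show that it causes exponential divergence at every depth $N\ge2$, and give sharp thresholds and rates for quadratic returns (Section 5). Next, we prove that discounting removes the failure, and that a discount matched to the depth gives acceleration (Section 6). Section 7 evaluates the formulas on an example. The proofs are in Appendix A.

## 2 Related work

Wu et al. [17] showed that short planning horizons bias step sizes downwards on noisy quadratics. They also noticed that a schedule optimized for its final loss can pass through very large intermediate losses. The failure studied here needs no noise, is absent at the shortest horizon, and lasts forever.

Step-size plans that are executed in full are well understood. They accelerate gradient descent on quadratics [18] and beyond [3], and can be learned block by block over a distribution of problems [14]. On a quadratic, repeatedly executing the best $N$-step plan is the restarted conjugate gradient method. Its limiting behavior was determined by Akaike for $N=1$ [2], and Forsythe's conjecture for larger $N$ [8] was recently resolved [5]. These results do not cover replanning after every step.

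It is classical that receding-horizon controllers can be unstable [4], and that a strategy can preserve an undiscounted value without ever collecting it [6]. To our knowledge, neither effect has been analyzed for exact step-size planning.

We borrow several tools. On quadratics, the greedy agent turns out to perform an implicitly restarted Lanczos iteration with one exact shift, and Step 1 of Appendix A.3 is a two-sided version of Sorensen's convergence theorem for that method [15]. Step 2 adapts Akaike's variance argument [2] to perturbed weights. Section 6 combines a Lyapunov argument in the style of relaxed dynamic programming [9] with the stable ordering of Chebyshev steps from [11, 1].

## 3 Preliminaries

*Meta-MDP.* Fix a task, that is, one context of a contextual MDP. Let $j(\theta)$ be the return of the policy $\pi_\theta$, $F$ the Fisher matrix and $g=F^{-1}\nabla j$ the natural gradient. As in [13], the meta-action $h$ produces the update and the meta-reward
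$$f(\theta,h)=\theta+h\,\frac{g(\theta)}{\|g(\theta)\|_2},\qquad \mathcal L(\theta,h)=j(f(\theta,h))-j(\theta).$$
We use exact gradients, allow all $h\ge0$, and set $f(\theta,h)=\theta$ if $g(\theta)=0$. We often write the update as $\theta+\alpha g(\theta)$ and call $\alpha\ge 0$ its *coefficient*. A *plan* is a list of $N$ coefficients. The *gap* is $\Delta(\theta)=\max j-j(\theta)$.

**Assumption 3.1.** $F$ is constant and positive definite, and the Hessian of $\Delta$ lies between two fixed positive multiples of the identity.

This assumption holds throughout. It implies that there is a unique critical point $\theta^*$, and that exact line search multiplies the gap by at most some $q\in(0,1)$.

*Quadratic tasks.* A task is *quadratic* if $\Delta(\theta)=\frac12(\theta-\theta^*)^\top B(\theta-\theta^*)$. An example is a one-step task with a concave quadratic reward and a Gaussian policy with mean $\theta$ and fixed covariance. Put $e=F^{1/2}(\theta-\theta^*)$ and $A=F^{-1/2}BF^{-1/2}$. Then $\Delta=\frac12e^\top Ae$, and an update is $e\mapsto(I-\alpha A)e$.

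Let $\lambda_1<\dots<\lambda_d$, with $d\ge2$, be the distinct eigenvalues of $A$, and let
$$\kappa=\frac{\lambda_d}{\lambda_1},\qquad q_*=\Big(\frac{\kappa-1}{\kappa+1}\Big)^2 .$$
The number $q_*$ is the worst-case rate of exact line search. An eigenvalue is *active* at $\theta$ if $e$ has a nonzero projection on its eigenspace. We call $\theta$ *generic* if all eigenvalues are active, which holds almost everywhere.

## 4 Greedy Meta-Policies

With meta-discount factor $\tilde\gamma\in(0,1]$ and no regression error, FQI computes $Q_0=0$ and
$$Q_N(\theta,h)=\mathcal L(\theta,h)+\tilde\gamma\sup_{h'}Q_{N-1}(f(\theta,h),h').$$

**Definition 4.1.** A *greedy run of depth $N$* is a sequence $\theta_{t+1}=f(\theta_t,h_t)$ in which each $h_t$ maximizes $Q_N(\theta_t,\cdot)$.

*The planned gap.* Let $\delta=1-\tilde\gamma$ and $W_N(\theta)=\Delta(\theta)-\sup_hQ_N(\theta,h)$. Then $W_0=\Delta$ and, with $\theta'=f(\theta,h)$,
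$$Q_N(\theta,h)=\Delta(\theta)-\delta\Delta(\theta')-\tilde\gamma W_{N-1}(\theta').$$
If $\Delta_s$ denotes the gap after $s$ steps of a plan, unrolling this recursion gives
$$W_N(\theta)=\inf_{\text{plans}}\Big[\sum_{s=1}^{N-1}\delta\tilde\gamma^{s-1}\Delta_s+\tilde\gamma^{N-1}\Delta_N\Big].\tag{1}$$
Appending a zero step shows that $0\le W_N\le W_{N-1}$. Along a greedy run,
$$W_N(\theta_t)=\delta\Delta(\theta_{t+1})+\tilde\gamma W_{N-1}(\theta_{t+1}).\tag{2}$$

For $\tilde\gamma=1$, only the endpoint of a plan counts. Appending a line search gives $W_N\le qW_{N-1}$, so (2) yields $W_N(\theta_t)\le q^tW_N(\theta_0)$. The agent thus predicts, correctly, that an ever better policy is only $N$ updates away. This puts no bound on the gap of the policy it actually holds.

*Ties.* On quadratic tasks the updates commute, which creates ties.

**Proposition 4.2.** *Consider a quadratic task and $\tilde\gamma=1$. If more than $N$ eigenvalues are active at $\theta$, then $Q_N(\theta,\cdot)$ has exactly $N$ maximizers, and more than $N$ eigenvalues remain active after each of them. If fewer than $N$ are active, then $Q_N(\theta,\cdot)$ is constant.*

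In particular, for $N>d$ the exact $Q_N$ carries no information about the step size.

## 5 Undiscounted Planning

In this section $\tilde\gamma=1$. Our first result does not depend on how ties are broken. Consider the one-step task with action $a\in\mathbb R^{N+1}$, policy $\mathcal N(\theta,I)$, context $\omega\in(0,1]$ and reward
$$R_\omega(a)=-\tfrac12(a_1^2+2a_2^2)-\sum_{k=1}^{N-1}\Big(\tfrac12c_ka_{k+2}^2+\omega|a_{k+2}|\Big),\qquad c_k=c+4k.\tag{3}$$
Its return is analytic and satisfies Assumption 3.1.

**Theorem 5.1 (Divergence).** *For every $N\ge2$ there is a $c>0$ with the following property. For every $\omega\in(0,1]$ there is a nonempty open set of initial policies from which greedy runs of depth $N$ on task (3) exist, and all of them satisfy $\Delta(\theta_t)\ge4^t$ for all $t$.*

The agent reserves $N-1$ steps of its plan for cancelling the $N-1$ stiff coordinates. These steps also help a little on the other two coordinates, and they help more when the stiff errors are larger. It is therefore strictly better to enlarge the stiff errors first, and the same is true again at the next update.

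For quadratic tasks we can describe the dynamics exactly. The *rank-$k$ rule* always selects the $k$-th largest maximizer of $Q_N$. Thus $k=1$ takes the longest optimal step and $k=N$ the shortest.

**Theorem 5.2 (Exact rates).** *Consider a quadratic task, $1\le k\le N<d$, and the rank-$k$ run from a generic $\theta_0$, with coefficients $\alpha_t$. Let $S=\lambda_k+\lambda_{d-N+k}$.*

1. *The limits $r=\lim1/\alpha_{2t}$ and $r'=\lim1/\alpha_{2t+1}$ exist, and $r+r'=S$.*
2. *The gap has the asymptotic rate*
$$\Gamma:=\lim_{t\to\infty}\Delta(\theta_t)^{1/t}=\max_{\lambda\in\{\lambda_1,\lambda_d\}}\Big(1-\frac{\lambda(S-\lambda)}{rr'}\Big).$$
*Hence $\Gamma-1$ has the sign of $\lambda_d-S$, for every generic $\theta_0$.*
3. *Let $\Gamma_S=\max_{\lambda\in\{\lambda_1,\lambda_d\}}(1-2\lambda/S)^2$. If $\lambda_d\ge S$, then $\Gamma\ge\Gamma_S$. If $\lambda_d<S$, the supremum of $\Gamma$ over generic $\theta_0$ equals $\Gamma_S$.*

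The number $\Gamma_S$ is the rate of the constant coefficient $2/S$. It is at least $q_*$, with equality only if $S=\lambda_1+\lambda_d$. So no depth and no rank improves on the worst-case rate of the bandit.

The shortest-step rule always converges, but its worst-case rate $\big(1-2\lambda_1/(\lambda_N+\lambda_d)\big)^2$ gets strictly worse with each additional FQI iteration. The longest-step rule diverges from almost every initial policy as soon as $\lambda_d>\lambda_1+\lambda_{d-N+1}$. For example, it diverges for $N=2$ and eigenvalues $1,2,4$.

If ties may be broken arbitrarily, the condition for convergence does not depend on the depth.

**Theorem 5.3 (Convergence threshold).** *Consider a quadratic task and $2\le N<d$. All greedy runs of depth $N$ that start with more than $N$ active eigenvalues converge to $\theta^*$ if and only if*
$$\lambda_d<\lambda_1+\lambda_2 .$$

## 6 Discounted Planning

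By (1), a discount makes the agent pay for the intermediate policies of its plan, and this is enough for convergence.

**Theorem 6.1.** *Let $\tilde\gamma=1-\delta\in(0,1)$ and $N\ge1$. Greedy runs of depth $N$ exist from every $\theta_0$, and all of them satisfy the following bounds.*

1. *On every task, $\Delta(\theta_{t+1})\le\delta^{-1}\big(1+\delta(q^{-1}-1)\big)^{-t}\Delta(\theta_0)$.*
2. *On a quadratic task, $\Delta(\theta_t)\le\delta^{-1}q_*^{\,t}\,\Delta(\theta_0)$.*
3. *On a quadratic task, if $1/N\le\delta\le1/2$, then*
$$\Delta(\theta_{t+1})\le\frac1\delta\Big(1+\frac1{30\max\{\delta\kappa,\sqrt\kappa\}}\Big)^{-t}\Delta(\theta_0).$$

By part 2, the asymptotic rate on a quadratic task is at most $q_*$ for every $\tilde\gamma<1$, although it can exceed $1$ at $\tilde\gamma=1$.

By part 3, for $N\ge2$ the choice $\tilde\gamma=1-1/N$ reduces the gap by a factor $\varepsilon$ in $O\big((\kappa/N+\sqrt\kappa)\log(N/\varepsilon)\big)$ updates, in any dimension. For $N=\lceil\sqrt\kappa\rceil$ this matches, up to the logarithm, the lower bound for all first-order methods in high dimension [12]. The meta-policy that achieves it is stationary and uses neither momentum nor a step counter.

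## 7 A Worked Example

Take the eigenvalues $1,2,\dots,10$, so that $q_*=81/121\approx0.669$. The table lists the asymptotic rates given by Theorems 5.2 and 6.1. Values above $1$ mean divergence.

| Depth $N$ | 2 | 3 | 5 | 9 |
|---|---|---|---|---|
| $\tilde\gamma=1$, shortest step, worst case | 0.694 | 0.716 | 0.751 | 0.801 |
| $\tilde\gamma=1$, longest step, every generic start | 1 | ≥ 1.49 | ≥ 3.44 | ≥ 32.1 |
| $\tilde\gamma<1$, any ties, any start | ≤ $q_*$ | ≤ $q_*$ | ≤ $q_*$ | ≤ $q_*$ |

Breaking ties uniformly at random does not protect the expected return. Such a run follows the longest-step run for $t$ updates with probability $N^{-t}$, so its expected gap diverges whenever that run has $\Gamma>N$, as in the last column.

## 8 Discussion, Limitations and Future Work

We have shown that an undiscounted improvement reward, combined with a single FQI iterate used at every update, can make deeper planning harmful even with exact values. Setting $\tilde\gamma=1-1/N$ is a simple remedy, and on quadratic tasks it makes depth provably useful.

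Our model is idealized. Gradients are exact, rewards are unbounded, and the divergent examples are quadratic or separable. We do not claim that this mechanism explains the experiments of [13].

A bound $h\le h_{\max}$ still allows an arbitrarily long deterioration. Replacing the policy in (3) by $\mathcal N(\theta,\sigma^2I)$ and $\omega$ by $\sigma\omega$ scales all runs by $\sigma$. For small $\sigma$, the optimal plans then respect the bound for as many updates as desired.

We leave open whether the term $\delta\kappa$ in Theorem 6.1 is tight, how fast undiscounted planning can be when the rank varies over time, and how gradient noise changes the picture.

## A Proofs

### A.1 Optimal plans on quadratic tasks

All iterates lie in the span of the projections of $e_0$ on the eigenspaces of $A$. We work in this span, where $A$ is diagonal with simple eigenvalues. Let $v=Ae$, and let $\nu$ be the measure with mass $v_i^2$ at $\lambda_i$.

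Suppose that $\nu$ has more than $N$ support points. Let $P$ be the monic polynomial of degree $N$ that is orthogonal in $L^2(\nu)$ to all polynomials of lower degree. We use three standard facts [16, Ch. III]:

- $P$ has the least norm among monic polynomials of degree $N$.
- Its zeros $\rho_1<\dots<\rho_N$ are real and simple.
- Each of the $N+1$ open intervals into which they divide $\mathbb R$ contains a support point of $\nu$.

In particular,
$$\lambda_k<\rho_k<\lambda_{d-N+k}.\tag{4}$$

*Proof of Proposition 4.2.* A plan ends with gap $\frac12\int p^2\lambda^{-1}d\nu$, where $p(\lambda)=\prod_s(1-\alpha_s\lambda)$. This expression is strictly convex on the polynomials of degree at most $N$ with $p(0)=1$. It is stationary exactly when $p$ is orthogonal in $L^2(\nu)$ to all polynomials of degree below $N$, that is, when $p=P/P(0)$. Hence the optimal plans are the orderings of $1/\rho_1,\dots,1/\rho_N$.

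One update deactivates at most one eigenvalue. The same argument therefore shows that $W_{N-1}$ is attained after any first step, so the greedy coefficients are exactly the $1/\rho_i$. They do not deactivate the support points in the $N+1$ open intervals.

If fewer than $N$ eigenvalues are active, then after any first step their reciprocals lead to $\theta^*$ within $N-1$ updates. Thus $Q_N(\theta,\cdot)=\Delta(\theta)$. ∎

Let $\mathcal K=\operatorname{span}\{v,Av,\dots,A^{N-1}v\}$. Let $u$ be the unit vector along $P(A)v$, so that $u\perp\mathcal K$. Let $y_i\in\mathcal K$ be the unit vector along $\prod_{l\ne i}(A-\rho_l)v$. Then
$$(A-\rho_i)y_i=s_iu,\qquad s_i\ne0.\tag{5}$$
So the $y_i$ are orthonormal eigenvectors of the compression of $A$ to $\mathcal K$, with eigenvalues $\rho_i$.

**Lemma A.1.** *Apply the coefficient $1/\rho_k$, and mark the new quantities with primes. Then $y_k\perp\mathcal K'$. Moreover $\rho'_i<\rho_i$ for $i<k$, and $\rho_i'>\rho_i$ for $i>k$. With $m=u^\top Au$,*
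$$\sum_i\rho'_i=m+\sum_{i\ne k}\rho_i,\qquad\sum_i\rho_i'^2=m^2+\sum_{i\ne k}(\rho_i^2+2s_i^2).\tag{6}$$

*Proof.* The space $\mathcal K'=(A-\rho_k)\mathcal K$ contains $u$ and the $y_i$ with $i\ne k$. These vectors form an orthonormal basis of $\mathcal K'$, and all of them are orthogonal to $y_k$.

In this basis, the compression of $A$ is $\operatorname{diag}(\rho_i)_{i\ne k}$ bordered by the entries $s_i$, with corner entry $m$. The traces of this matrix and of its square give (6). Its eigenvalues are the solutions of $\lambda-m=\sum_{i\ne k}s_i^2/(\lambda-\rho_i)$. There is one in each of the $N$ intervals determined by the poles, which gives the inequalities. ∎

### A.2 Divergence for every tie-breaking rule

*Proof of Theorem 5.1.* Write $n=N-1$ and $\theta=(x_1,x_2,z_1,\dots,z_n)$. We have $F=I$ and
$$\Delta=\tfrac12(x_1^2+2x_2^2)+\sum_k\varphi_k(z_k),\qquad\varphi_k(0)=0,\qquad\varphi_k'(z)=c_kz+\omega\operatorname{erf}(z/\sqrt2).$$
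Write $\varphi_k'(z)=C_k(z)z$. Both $\varphi_k''$ and $C_k$ take values in $[c_k,c_k+1]$. A coefficient $\alpha$ multiplies $x_i$ by $1-i\alpha$ and $z_k$ by $1-\alpha C_k(z_k)$. For $|z|\ge1$,
$$\frac1{C_k(z)}=\frac1{c_k}-\frac{\omega}{c_k^2|z|}+O(z^{-2}),\qquad zC_k'(z)=O(1/|z|).\tag{7}$$

Choose $c\ge9$ so large that $e^{24n/c^2}\le\frac32$ and $2(c+4n+1)\le(c/3-1)^{3/2}$. The intervals $I_k=[1/(c_k+2),\,1/(c_k-1)]$ are disjoint, lie in $(0,\frac14]$, and have length at most $3/c^2$. Moreover,
$$\alpha\notin I_k\ \Longrightarrow\ |1-\alpha C_k(z)|\ge1/(c_n+2)\quad\text{for all }z.\tag{8}$$

Let $Z=\min_k|z_k|$ and
$$\mathcal U=\{\theta:\ x_1x_2\ne0,\ \ Z>Z_0,\ \ \max_k|z_k|<Z^{3/2},\ \ W_N(\theta)<1\}.$$
Implied constants and the positive constants $\eta_1,\eta_2$ below depend only on $N,c,\omega$, and $Z_0\ge1$ is sufficiently large in terms of them.

The set $\mathcal U$ is open, because $W_N$ is an infimum of continuous functions. It is nonempty: take all $z_k=2Z_0$ and $x_1,x_2$ small, and cancel the $z_k$ one at a time. We fix $\theta\in\mathcal U$ and show that every greedy coefficient lies in $[\frac13,2]\setminus\{\frac12,1\}$.

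*Step 1: the shape of optimal plans.* By (8), a plan with final gap at most $1$ contains a coefficient $\beta_k\in I_k$ for every $k$. Call the remaining coefficient $\alpha$. The final gap is $G+\Phi$, where $\Phi$ is the contribution of the $z_k$ and
$$G(\alpha,\beta)=\tfrac12\sum_{i=1}^2i\,x_i^2(1-i\alpha)^2\prod_k(1-i\beta_k)^2>0 .$$
Since $G\to\infty$ as $\alpha\to\infty$, uniformly in $\beta$, these plans form a compact set. Hence optimal plans exist, and the greedy coefficients are their first entries.

On $\prod_kI_k$ we have
$$-8\le\partial_{\beta_k}\log G\le-2,\tag{9}$$
so changing $\beta$ multiplies $G$ by at most $\frac32$.

Let $\zeta_k$ be the value of $z_k$ just before the step $\beta_k$, and put $u_k=\beta_k-1/C_k(\zeta_k)$. That step sends $\zeta_k$ to $-u_k\varphi_k'(\zeta_k)$. Call a plan *exact* if all $u_k$ vanish, in which case $\Phi=0$. An exact plan exists for every value of $\alpha$ and every order of the steps.

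If $\alpha<\frac13$, replacing it by $\frac12$ multiplies $G$ by at most $\frac9{16}$. If $\alpha>2$, replacing it by $1$ multiplies $G$ by at most $\frac19$. Making the new plan exact costs a further factor of at most $\frac32$, so the gap decreases in both cases. Thus optimal plans have $\alpha\in[\frac13,2]$.

*Step 2: estimates.* Consider any plan of this shape with $\alpha\in[\frac13,2]$ and $\Phi\le1$. By (8), each step other than $\beta_k$ multiplies $|z_k|$ by a factor between two positive constants. So $|\zeta_k|$ is of order $|z_k|$, and
$$\Phi\ge\eta_1Z^2\sum_ku_k^2.\tag{10}$$
Hence $u_k=O(1/Z)$, and (7) gives $\beta_k=1/c_k+O(1/Z)$. Before the step $\beta_k$, it follows that:

- a step $\beta_l$ multiplies $z_k$ by $(1-c_k/c_l)(1+O(1/Z))$;
- the step $\alpha$ multiplies $z_k$ by $(1-\alpha c_k)(1+O(1/Z))$.

Comparing an optimal plan with the exact plan having the same $\alpha$ and the same order, (9) gives $G+\Phi\le Ge^{O(1/Z)}$. Optimal plans therefore satisfy
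$$\Phi=O(G/Z).\tag{11}$$

*Step 3: $\alpha$ comes first.* Suppose that an optimal plan does not begin with $\alpha$. Consider the exact plan that begins with $\alpha$ and keeps the order of the other steps, and mark its quantities with primes. By (7),
$$\beta_k'-\beta_k=\frac\omega{c_k^2}\Big(\frac1{|\zeta_k|}-\frac1{|\zeta_k'|}\Big)-u_k+O(Z^{-2}).$$
If $\beta_k$ came after $\alpha$, then $\zeta_k'=\zeta_k(1+O(1/Z))$, and the first term is $O(Z^{-2})$. If it came before $\alpha$, then $|\zeta_k'|\ge2|\zeta_k|$. In that case the first term is at least $\eta_2Z^{-3/2}$, because $|z_k|<Z^{3/2}$.

The second case occurs at least once. By (9), the mean value theorem and $e^x\ge1+x$,
$$G\ge G'\Big(1+2\eta_2Z^{-3/2}-O(Z^{-2})-8\sum_k|u_k|\Big).$$
Now add (10), and use $\eta_1Z^2u_k^2-8G'|u_k|\ge-16G'^2/(\eta_1Z^2)$ together with $G'\le\frac32$. We obtain
$$G+\Phi\ge G'\big(1+2\eta_2Z^{-3/2}-O(Z^{-2})\big)>G',$$
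which contradicts optimality.

*Step 4: $\alpha\notin\{\frac12,1\}$.* Vary $\alpha$ in an optimal plan, adjusting the $\beta_k$ in turn so that the $u_k$ stay fixed. Dots denote derivatives in $\alpha$. We claim that $\dot\beta_k=O(1/Z)$, and that every intermediate value $z$ of each coordinate $z_k$ satisfies $\dot z=O(|z|)$.

We argue by induction along the plan. A step $b$ other than $\beta_k$ has $\dot b=O(1)$ and produces a value $z^+$ with
$$\dot z^+=(1-b\varphi_k''(z))\dot z-\dot b\,\varphi_k'(z)=O(|z|)=O(|z^+|),$$
by (8). At the step $\beta_k$, (7) gives $\dot\beta_k=O(|\zeta_kC_k'(\zeta_k)|)=O(1/Z)$. Also $z^+=-u_k\varphi_k'(\zeta_k)$ has derivative $O(|u_k\zeta_k|)=O(|z^+|)$. This proves the claim.

Consequently $\dot\Phi=O(\Phi)$. By (9) and (11), the derivative of the final gap is $G\cdot(\partial_\alpha\log G+O(1/Z))$, and it must vanish. But $\partial_\alpha\log G$ equals $-4$ at $\alpha=\frac12$ and $4$ at $\alpha=1$.

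*Step 5: invariance.* By Step 4, a greedy update keeps $x_1x_2\ne0$. By Steps 1 and 3, it multiplies every $|z_k|$ by a factor between $c/3-1\ge2$ and $2(c+4n+1)\le(c/3-1)^{3/2}$. By (2), it does not increase $W_N$. So the run stays in $\mathcal U$, and $Z$ at least doubles at every update. Since $\Delta\ge cZ^2/2$, the theorem follows. ∎

### A.3 Exact rates

*Proof of Theorem 5.2.* Let $k'=d-N+k$ and $J=\{k,\dots,k'\}$. Write $\rho_i(t)$ and $y_i(t)$ for the quantities of Appendix A.1 at time $t$, and $r_t=\rho_k(t)=1/\alpha_t$. By (4), $\lambda_k<r_t<\lambda_{k'}$. So the eigenvalues with index at most $k$ or at least $k'$ stay active.

*Step 1: the unused zeros converge to the eigenvalues with index outside $J$.* By Lemma A.1, for $i\ne k$ the sequence $\rho_i(t)$ is monotone and bounded, so it converges. The first identity in (6) gives $r_{t+1}-m(t)\to0$. The second then gives $s_i(t)\to0$ for $i\ne k$.

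By (5), $\rho_i(t)$ tends to an eigenvalue $\lambda_{n_i}$, and $y_i(t)$ approaches the corresponding coordinate axis. The $n_i$ are distinct because the $y_i(t)$ are orthonormal.

Let $i<k$ and $l<n_i$, and suppose that $\lambda_l$ is not one of these limits. The vector $y_i(t)$ is proportional to $\prod_{s\ne i,k}(A-\rho_s(t))\,v_{t+1}$. The polynomial in this product is bounded at $\lambda_{n_i}$ and has a nonzero limit at $\lambda_l$. Therefore $v_{t,l}/v_{t,n_i}\to0$. However, $r_t>\rho_i(t)>\lambda_{n_i}>\lambda_l$, so every update increases the modulus of this ratio. This is a contradiction.

So $\lambda_l$ is the limit of an unused zero, necessarily one of index below $i$. It follows that $\{n_i:i<k\}=\{1,\dots,k-1\}$. Reversing the inequalities gives $\{n_i:i>k\}=\{k'+1,\dots,d\}$.

*Step 2: the used zeros approach a two-cycle.* Let $\Pi(\lambda)=\prod_{i\notin J}(\lambda-\lambda_i)$, which has degree $N-1$. For $i\in J$ put
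$$w_t(i)=\frac{\prod_{s\ne k}(\lambda_i-\rho_s(t))}{\Pi(\lambda_i)} .$$
From some time $t_0$ on, the unused zeros lie outside $[\lambda_k,\lambda_{k'}]$. Then $w_t(i)$ is positive and nondecreasing, with limit $1$.

Let $p_t$ be the probability distribution on $\{\lambda_i:i\in J\}$ with weights proportional to $v_{t,i}^2\Pi(\lambda_i)^2w_t(i)$. The orthogonality relation $\int P\,\Pi\,d\nu=0$ says that $r_t$ is the mean of $p_t$. Both endpoints have positive weight, so $D_t=\operatorname{Var}p_t>0$.

For a distribution $p$ with mean $\mu$ and variance $D>0$, let $\Psi p=(\lambda-\mu)^2p/D$. The update of $v$ gives, entrywise,
$$e^{-\varepsilon_t}\Psi p_t\le p_{t+1}\le e^{\varepsilon_t}\Psi p_t,\qquad\varepsilon_t=\sum_{i\in J}\log\frac{w_{t+1}(i)}{w_t(i)}.\tag{12}$$
The sum $E=\sum_{t\ge t_0}\varepsilon_t=-\sum_{i\in J}\log w_{t_0}(i)$ is finite.

If $\mu'$ is the mean of $\Psi p$, the Cauchy–Schwarz inequality gives
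$$D^2=\big(\mathbb E_p[(\lambda-\mu)(\lambda-\mu')]\big)^2\le D\operatorname{Var}\Psi p .$$
Equality forces $(\lambda-\mu)(\lambda-\mu')$ to be constant on the support, which then has two points. On two-point distributions, $\Psi$ exchanges the two weights.

By (12), $D_{t+1}\ge e^{-\varepsilon_t}\operatorname{Var}\Psi p_t\ge e^{-\varepsilon_t}D_t$. Since the variances are bounded, $D_t$ and $\operatorname{Var}\Psi p_t$ have a common limit $D_\infty\ge e^{-E}D_{t_0}>0$. Every limit point of $(p_t)$ is therefore a two-point distribution of variance $D_\infty$.

There are finitely many such distributions, and $\Psi^2$ fixes each of them. By (12) and continuity, $p_{t+2}-p_t\to0$. Hence $p_{2t}$ converges to one of them, say $p$, and $p_{2t+1}\to\Psi p$. If their support is $\lambda_a<\lambda_b$, their means $r,r'$ lie in $(\lambda_a,\lambda_b)$ and satisfy
$$r+r'=\lambda_a+\lambda_b,\qquad rr'=\lambda_a\lambda_b+D_\infty.\tag{13}$$

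Suppose that $a>k$. Over two updates, the positive ratio $p_t(\lambda_k)/p_t(\lambda_a)$ is multiplied by a factor tending to
$$\frac{(r-\lambda_k)^2(r'-\lambda_k)^2}{(r-\lambda_a)^2(r'-\lambda_a)^2}>1 .$$
This is impossible, since the ratio tends to $0$. So $a=k$, and likewise $b=k'$. This proves part 1.

*Step 3: the rate.* Let $M(\lambda)=(1-\lambda/r)(1-\lambda/r')=1-\lambda(S-\lambda)/(rr')$. For $i\le k$ and for $i\ge k'$ we have $e_{t+2,i}/e_{t,i}\to M(\lambda_i)>0$, so $(e_{t,i}^2)^{1/t}\to M(\lambda_i)$. The other coordinates are $O(|e_{t,k}|)$, because $p_t(\lambda_k)$ stays bounded away from $0$. Since $M$ is convex and $M(\lambda_1)<1$, part 2 follows.

*Step 4: the worst case.* We have $rr'\le S^2/4$, and at $rr'=S^2/4$ the formula for $\Gamma$ gives $\Gamma_S$. This formula is nonincreasing in $rr'$ if $\lambda_d\ge S$, and increasing if $\lambda_d<S$. It remains to show that $rr'$ can approach $S^2/4$.

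Choose a distribution $p^\circ$ with full support on $\{\lambda_i:i\in J\}$ and variance close to $(\lambda_{k'}-\lambda_k)^2/4$. Set $v_{0,i}^2=p^\circ(\lambda_i)/\Pi(\lambda_i)^2$ for $i\in J$ and $v_{0,i}=L$ otherwise, and let $L\to\infty$.

By minimality, $\|P(A)v_0\|\le\|A\Pi(A)v_0\|$, and the right side does not depend on $L$. So $P(\lambda_i)\to0$ for every $i\notin J$. By (4), the zeros approaching these eigenvalues are the unused ones. Hence we may take $t_0=0$ for large $L$, and $w_0\to1$, $E\to0$ and $p_0\to p^\circ$. Now (13) and $D_\infty\ge e^{-E}D_0$ prove part 3. ∎

### A.4 The convergence threshold

*Proof of Theorem 5.3.* Let $1/\rho$ and $1/\rho'$ be consecutive coefficients of any greedy run. By Lemma A.1, $\rho=y^\top Ay$ and $\rho'=y'^\top Ay'$ for two orthonormal vectors $y,y'$. The numbers $y_i^2+y_i'^2$ formed from their coordinates are at most $1$ and sum to $2$. Hence
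$$\rho+\rho'\ge\lambda_1+\lambda_2 .$$
The two updates multiply the coordinate $e_i$ by
$$M_i=\Big(1-\frac{\lambda_i}\rho\Big)\Big(1-\frac{\lambda_i}{\rho'}\Big)=1-\frac{\lambda_i(\rho+\rho'-\lambda_i)}{\rho\rho'} .$$

Suppose that $\lambda_d<\lambda_1+\lambda_2$. Then $M_i\le1-\lambda_1(\lambda_1+\lambda_2-\lambda_d)/\lambda_d^2$. If $M_i<0$, we may assume by symmetry that $\rho<\lambda_i<\rho'$. Then $i\ge2$ and $\rho'-\lambda_i<\lambda_d-\lambda_2<\lambda_1<\rho$. Consequently
$$|M_i|<\frac{\lambda_i-\rho}{\rho'}<1-\frac1\kappa .$$
So pairs of updates contract uniformly, and the run converges.

Conversely, suppose that $\lambda_d\ge\lambda_1+\lambda_2$. Start with exactly $N+1$ active eigenvalues, including $\lambda_1,\lambda_2,\lambda_d$, and use the rank-1 rule. Appendix A.3 applies to this smaller spectrum, with $J=\{1,2\}$. Since $\Psi$ exchanges the two weights, (12) gives $r_t+r_{t+1}=\lambda_1+\lambda_2+O(\varepsilon_t)$. The factors $M_d$ are then positive and at least $1-O(\varepsilon_t)$. As $\sum\varepsilon_t<\infty$, the coordinate $e_d$ does not tend to $0$. ∎

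### A.5 Discounted planning

*Proof of Theorem 6.1.* All weights in (1) are positive, so a minimizing sequence of plans has bounded iterates. Pass to a subsequence along which the iterates converge. The coefficients then converge up to the first time the limiting iterate equals $\theta^*$, if there is one, and from there on zero steps are optimal. So (1) is attained, and greedy runs exist.

Suppose that $W_N\le w\Delta$ everywhere, with $0<w\le1$. Then (2) and $W_{N-1}\ge W_N$ give
$$W_N(\theta_t)\ge(\delta/w+\tilde\gamma)\,W_N(\theta_{t+1}),\qquad W_N(\theta_t)\ge\delta\Delta(\theta_{t+1}).$$
Therefore
$$\Delta(\theta_{t+1})\le\delta^{-1}\big(1+\delta(w^{-1}-1)\big)^{-t}\Delta(\theta_0).\tag{14}$$

*Part 1.* Apply (14) with $W_N\le W_1\le q\Delta$.

*Part 2.* The update with coefficient $2/(\lambda_1+\lambda_d)$ multiplies every gap by at most $q_*$, and it commutes with all updates. Placing it in front of an arbitrary plan of length $N-1$ gives
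$$W_N\le q_*(\delta\Delta+\tilde\gamma W_{N-1}).$$
By (2), $W_N(\theta_{t+1})\le q_*W_N(\theta_t)$. Hence $\delta\Delta(\theta_{t+1})\le W_N(\theta_t)\le q_*^{\,t+1}\Delta(\theta_0)$.

*Part 3.* We first recall the ordering of [11, 1]. Let $T_n$ be the Chebyshev polynomials, $X(\lambda)=(\lambda_d+\lambda_1-2\lambda)/(\lambda_d-\lambda_1)$, and
$$Y_{n,b}(\lambda)=\frac{T_n(X(\lambda))-b}{T_n(X(0))-b},\qquad b\in[-1,1].$$
Each $Y_{1,b}$ has the form $1-\alpha\lambda$ with $\alpha>0$. With $b'=\sqrt{(1+b)/2}$ we have $Y_{2n,b}=Y_{n,-b'}Y_{n,b'}$, and $|Y_{n,-b'}|\le1$ on $[\lambda_1,\lambda_d]$. For $n$ a power of two, order the linear factors recursively, listing those of $Y_{n,-b'}$ first. By induction, every proper initial product has modulus at most $1$ on $[\lambda_1,\lambda_d]$.

Let $n$ be the largest power of two not exceeding $\min\{1/(2\delta),\sqrt\kappa\}$. Since $T_n(X(0))\ge1+2n^2/\kappa$, we have
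$$Y_{n,0}^2\le\xi:=(1+4n^2/\kappa)^{-1}\ \text{ on }[\lambda_1,\lambda_d],\qquad1-\xi\ge\frac{4n^2}{5\kappa}.$$
The plan that cycles through the factors of $Y_{n,0}$ thus satisfies $\Delta_s\le\xi^{\lfloor s/n\rfloor}\Delta(\theta)$ for all $s$.

The weights in (1) form the law of a random index $\tau\in\{1,\dots,N\}$. We have $\Pr(\tau\le s)\le s\delta$ for all $s$, where the case $s\ge N$ uses $N\delta\ge1$. Put $L=\lfloor1/(n\delta)\rfloor\ge2$. Then $\Pr(\lfloor\tau/n\rfloor<i)\le i/L$, so $\lfloor\tau/n\rfloor$ stochastically dominates the uniform law on $\{0,\dots,L-1\}$. It follows that
$$W_N\le w\Delta,\qquad w=\frac1L\sum_{i<L}\xi^i .$$

For $i\le L$, the average of the first $i$ powers of $\xi$ is at least $w$. Therefore
$$1-w=\frac{1-\xi}L\sum_{i<L}\sum_{l<i}\xi^l\ge(1-\xi)\,w\,\frac{L-1}2 .$$
Finally, $L-1\ge(L+1)/3>1/(3n\delta)$ and $n>\min\{1/(4\delta),\sqrt\kappa/2\}$, so
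$$\delta(w^{-1}-1)\ge\frac{2n}{15\kappa}\ge\frac1{30\max\{\delta\kappa,\sqrt\kappa\}} .$$
Substituting in (14) completes the proof. ∎
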